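# Function Emulation for Doubly Intractable Distributions with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function emulation replaces an intractable normalising function by a surrogate built from a fixed budget of model simulations. It works well for a few parameters, but the budget has been expected to grow exponentially with the parameter dimension $p$. We determine how it grows for regular models whose information per parameter is of order $n$. If $p=n^\alpha$ with $0<\alpha<1$, then order $p^m$ simulations, where $m=\lfloor 1/(1-\alpha)\rfloor$, recover the whole posterior in total variation. No simulation-based method improves on this by more than a logarithmic factor. In particular, the cost is linear in $p$ when $\alpha<1/2$. The optimal design simulates far outside the posterior, and designs confined to its bulk lose a factor of $p$. When $p\ge n$, no polynomial budget suffices, but under a weak dependence condition the cost lies between $\exp(c\log^2p)$ and $\exp(C\log^3p)$. Without regularity conditions it is at least exponential.

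*Keywords: doubly intractable distributions; function emulation; curse of dimensionality; minimax lower bounds; experimental design*

## 1 Introduction

Many models for networks, lattice data and point patterns are specified by an unnormalised density $h(x|\theta)$, $\theta\in\Theta\subset\mathbb R^p$, whose normalising function $Z(\theta)=\int h(x|\theta)\,dx$ cannot be computed. Given a prior $\pi_0$, the posterior

$$\pi(\theta)\propto \pi_0(\theta)\,h(x|\theta)/Z(\theta)$$

is called doubly intractable. Most algorithms learn about $Z$ by simulating from the model, and for large data sets these simulations dominate the cost.

Park and Haran (2020) carry out all simulations before the Markov chain Monte Carlo (MCMC) run. They estimate $\log Z$ by importance sampling at design points, called particles, and interpolate with a Gaussian process. They prove convergence without a rate and recommend the method for up to four parameters. They observe that the number of particles would grow exponentially with $p$, and leave open how to handle many parameters together with large data sets.

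We show that exponential growth can be avoided, and we identify what replaces it. Let $n$ be the information per parameter, such as the number of replicates, or the number of lattice sites divided by $p$. To reach total variation error $\varepsilon$, our first algorithm uses

$$O(p/\varepsilon^2+p^m)$$

simulations, where $m$ is essentially the largest integer with $n(p/n)^m\ge\varepsilon^2$. A lower bound for all adaptive algorithms matches this up to a logarithm. The exponent increases in unit steps as $p$ passes $n^{1/2},n^{2/3},n^{3/4},\dots$. Beyond $p=n$ the cost is superpolynomial, but a second algorithm keeps it quasi-polynomial.

Section 2 defines the problem and reviews earlier work. Section 3 presents the algorithms and theorems. Section 4 gives models that satisfy the assumptions and summarises the costs. Section 5 discusses limitations. Proofs are in the appendix.

## 2 Computational Methods

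### 2.1 Simulation-Based Methods for Doubly Intractable Distributions

Auxiliary variable algorithms (Møller et al., 2006; Murray et al., 2006; Liang, 2010) simulate a data set at every iteration, while precomputation methods (Boland et al., 2018; Park and Haran, 2020) simulate in advance. Haran et al. (2026) review both. Outside the simulator, these methods use $h$ only through ratios $h(y|\theta)/h(y|\theta')$, which motivates the following definition.

A *simulation* at $\theta$ returns an independent draw $y\sim h(\cdot|\theta)/Z(\theta)$. An *emulation algorithm* knows the data and the prior. It may evaluate the ratios above, and hence $\nabla_\theta\log h(y|\theta)$. It makes at most $N$ simulations at adaptively chosen particles and then returns a density $\widehat\pi$. Its *error* is $E\|\widehat\pi-\pi\|_{TV}$. Returning $\widehat\pi$ is equivalent to returning the surrogate $\widehat Z=\pi_0h/\widehat\pi$.

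This is the multiparameter version of the sampling oracle used in approximate counting. For one parameter, sharp or nearly sharp bounds on estimating $Z$ are known (Harris and Kolmogorov, 2024; Guo et al., 2026).

### 2.2 Function Emulation

Both stages of the method of Park and Haran suffer from dimension. Importance sampling needs a sample size exponential in the Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). For a typical posterior particle this divergence is about $p/2$, even in a Gaussian model. Error bounds for Matérn interpolation depend on the fill distance, which is at best of order $d^{-1/p}$ for $d$ particles (Stuart and Teckentrup, 2018).

Several ingredients of our first algorithm are known. Hummel et al. (2012) use a quadratic approximation to $\log Z$, and Vu et al. (2023) build emulators from simulated moments. High-order differences of noisy observations go back at least to Fabian (1967). The closest high-dimensional result is that of Katsevich and Katsevich (2026). Their posterior approximations are accurate when $p^{m+1}\ll n^m$, the same thresholds as ours, but they take exact derivatives at the mode as input. Here those derivatives are unavailable, and the question is how many simulations are needed in their place.

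Our second algorithm uses a polynomial chaos expansion (cf. Marzouk et al., 2007). It is related to the approximation of analytic transport maps (Zech and Marzouk, 2022) and to quasi-polynomial learning of Gaussian mixtures by Hermite expansion (Gatmiry et al., 2024). To our knowledge, the simulation cost of emulation in growing dimension has not previously been characterised.

## 3 Function Emulation in High Dimensions

### 3.1 Outline

We use the coordinate $z=\sqrt n\,\theta$, in which the posterior has radius about $\sqrt p$. Write

$$A(z)=\log Z(\theta),\qquad V(z)=-\log\pi(\theta),\qquad U(y,z)=\nabla_z\log h(y|\theta).$$

For a simulation $y$ at $z$, the vector $U(y,z)$ is unbiased for $\nabla A(z)$. Consequently

$$U(y,z)-U(x,z)-\nabla_z\log\pi_0 \tag{1}$$

is unbiased for $\nabla V(z)$. The first algorithm proceeds as follows.

*Step 1.* Locate the posterior by stochastic gradient descent.

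*Step 2.* Estimate derivatives of $\nabla A$ by finite differences with very long steps.

*Step 3.* Run MCMC with the resulting Taylor polynomial in place of $A$.

The Taylor term of degree $j+1$ can fluctuate over the posterior by about $\{n(p/n)^j\}^{1/2}$, which determines the degree needed. This term has order $p^{j+1}$ coefficients, and one simulation supplies $p$ numbers. Long steps make those numbers accurate enough that, at the top degree, a bounded number of simulations per particle suffices.

### 3.2 Function Emulation Algorithms

Fix $J\ge m$. Choose weights $c_{r,i}$ such that $\sum_{i=0}^Jc_{r,i}P(i)=P^{(r)}(0)$ for all polynomials $P$ of degree at most $J$. For a multi-index $\nu$, let $\mathcal G_\nu$ consist of the $i\in\{0,\dots,J\}^p$ that vanish wherever $\nu$ does, and put $c_{\nu,i}=\prod_{l:\nu_l>0}c_{\nu_l,i_l}$. The constant $K$ is introduced in Section 3.3, and the tuning parameters are specified in the proofs.

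**Algorithm 1 (polynomial emulation).**

*Part 1: Construct the emulator.*

*Step 1.* From the initial point, take $\lceil K^2\log n\rceil$ projected gradient steps for $V$, each with step size $1/K$ and one evaluation of (1). Move the origin to the last iterate.

*Step 2.* For each $|\nu|\le m$ and $i\in\mathcal G_\nu$, let $\bar U_{\nu,i}$ be the average of $U$ over $N_{|\nu|}$ new simulations at the particle $\delta i$.

*Step 3.* Set

$$\widehat g_\nu=\delta^{-|\nu|}\sum_{i\in\mathcal G_\nu}c_{\nu,i}\bar U_{\nu,i},\qquad \widehat A(z)=\sum_{|\nu|\le m}\frac{z^\nu\,(z'\widehat g_\nu)}{\nu!\,(|\nu|+1)}.$$

*Part 2: Sample.*

*Step 4.* Run MCMC for $\widehat\pi\propto\pi_0h\,e^{-\widehat A}$ on the part of $\Theta$ where $|z|\le C_1\sqrt p$.

When $p\ge n$, the Taylor series need not converge on the bulk of the posterior. We then emulate the map from the Gaussian inputs of a sampler to its output.

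**Algorithm 2 (sampler emulation).**

*Part 1: Construct the emulator.*

*Step 1.* Put the origin at the initial point. Draw $N'$ independent standard normal vectors $G=(G_0,\dots,G_{T-1})\in\mathbb R^{pT}$. For each, run

$$z_{t+1}=z_t-\tau\nabla V(z_t)+\sqrt{2\tau}\,G_t,\qquad z_0=0, \tag{2}$$

with each gradient replaced by an average of $N''$ copies of (1). Call the endpoint $\widetilde\Psi$.

*Step 2.* For each orthonormal Hermite polynomial $H_\nu$ of degree at most $D$, let $\widehat c_\nu$ be the average of $\widetilde\Psi H_\nu(G)$ over the runs. Set $\widehat\Psi=\sum_\nu\widehat c_\nu H_\nu$.

*Part 2: Sample.*

*Step 3.* Take $\widehat\pi$ to be the law of $\widehat\Psi(G)+sG'$, for new independent standard normal $G$ and $G'$.

### 3.3 Theoretical Justifications

Let $\Theta$ be closed and convex, and let $K\ge2$ and the integer $n\ge1$ be known. Flat priors are allowed. Throughout, $u$ denotes an arbitrary unit vector.

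**Assumption 1.** $(n/K)I\preceq-\nabla_\theta^2\log\pi\preceq KnI$ on $\Theta$. An initial point in $\Theta$ is given within distance $K(1+\sqrt{p/n})$ of the posterior mode.

**Assumption 2.** For $\theta$ within distance $1/K$ of $\Theta$, all $j\ge2$ and all $|t|\le1/K$,

$$|\partial_u^j\log Z(\theta)|\le nK^jj!,\qquad E_\theta\exp\big[t\,u'\{\nabla_\theta\log h(y|\theta)-\nabla\log Z(\theta)\}\big]\le e^{Knt^2}.$$

**Assumption 3.** The model is an exponential family $h(y|\theta)=h_0(y)e^{\theta'S(y)}$ with $\Theta=\mathbb R^p$, and the prior is flat or Gaussian. For all $\theta$ and $j\ge1$,

$$\|\nabla^{j+1}\log Z(\theta)[u]\|_F\le n^{(j+1)/2}K^jj!. \tag{3}$$

Here $[u]$ denotes contraction of one index with $u$, and $\|\cdot\|_F$ is the Frobenius norm.

For an exponential family, Assumption 2 is the classical condition that the cumulants of $u'S$ grow linearly in $n$ (Saulis and Statulevičius, 1991). Its second inequality then follows from the first after enlarging $K$. Assumption 3 expresses weak dependence and does not require $n$ to be large.

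**Theorem 1.** *Fix an integer $m\ge1$ and $\eta\in(0,1)$. There is $C=C(m,\eta,K)$ with the following property. Suppose that Assumptions 1 and 2 hold, $n\ge C$, $p\ge\log n$, $\varepsilon\le1/2$ and*

$$n(p/n)^{m+1}\le n^{-\eta}\varepsilon^2. \tag{4}$$

*Then Algorithm 1 has error at most $\varepsilon$, using at most $Cp^m$ particles and $C(p/\varepsilon^2+p^m)$ simulations. With probability at least $1-2/n$, the density $\widehat\pi$ is log-concave.*

Thus Part 2 is a standard log-concave sampling problem (Lovász and Vempala, 2007). The next theorem shows that the simulation count cannot be substantially reduced.

**Theorem 2.** *There are absolute constants $c,C_0,\varepsilon_0>0$ with the following property. Let $m\ge1$, $C_0^m\le p\le n$, $e^{-p/3}\le\varepsilon\le\varepsilon_0$ and*

$$n(p/n)^m\ge C_0^m\varepsilon^2. \tag{5}$$

*Consider any emulation algorithm with error at most $\varepsilon$ on all models satisfying Assumptions 1–3.*

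*(a) Its number of simulations satisfies*

$$N\ge c\left\{\frac p{\varepsilon^2}+\frac1{p\log(13n/p)}\binom p{m+1}\right\}.$$

*(b) If all its particles lie within distance $\rho\sqrt{p/n}$ of the posterior mode, where $\rho\ge1$, then*

$$N\ge(C_0\rho^2)^{-m}\binom p{m+1}\varepsilon^{-2}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, $n\le p^2$ and $\varepsilon\le1/2$. Then Algorithm 2 has error at most $\varepsilon$, using at most $\exp\{C\log^3(p/\varepsilon)\}$ simulations, where $C=C(K)$.*

Let $N^*$ be the smallest budget with which some algorithm has error at most $\varepsilon$ on every model satisfying Assumptions 1–3.

**Corollary 1.** *(a) Let $p=\lceil n^\alpha\rceil$ with $0<\alpha<1$, and let $m=\lfloor1/(1-\alpha)\rfloor$. For every sufficiently small fixed $\varepsilon$ and all large $n$,*

$$c\,p^m/\log p\le N^*\le Cp^m.$$

*(b) Let $n\le p$ and fix $\varepsilon\le\varepsilon_0$. For all large $p$,*

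$$\exp(c\log^2p)\le N^*\le\exp(C\log^3p).$$

*The constants do not depend on $n$ or $p$.*

Without regularity conditions, exponential growth does occur.

**Proposition 1.** *Take the uniform prior on the unit ball. For large $p$, an emulation algorithm whose error is below a sufficiently small absolute constant on all finite exponential families needs $e^{cp}$ simulations.*

### 3.4 Pre-MCMC Details

Park and Haran place particles in the important region of the posterior, using a pilot run. At fixed accuracy, Theorem 2(b) shows that any such design needs order $p^{m+1}$ simulations, whichever interpolator is used. Algorithm 1 spaces its particles $n^{-\eta/(2m)}$ apart in $\theta$, far more than the posterior radius $\sqrt{p/n}$, and saves a factor of $p$.

All but $O(\log n)$ of its simulations can be run in one parallel round. They need not be exact: if each is within $\varepsilon/N$ of its target in total variation, a coupling shows that the error increases by at most $\varepsilon$.

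## 4 Applications

### 4.1 Markov Random Fields with Covariates

Consider local features $f_a(y)$ with coefficients $\lambda_a$, and let $\Lambda(\lambda)$ be the log normalising function. Suppose that $\lambda=X\theta$ for a design matrix $X$.

**Proposition 2.** *Let $\|X\|_{op}^2\le n$. For each $\theta$ within distance one of $\Theta$, suppose that $\Lambda$ is holomorphic, with $\|\nabla^2\Lambda\|_{op}\le K_0$, on the complex polydisc of radius $r$ about $X\theta$. Then (3) holds at these $\theta$, with $K=K(K_0,r)$. If the rows of $X$ have norm at most one, Assumption 2 also holds.*

The hypothesis is a standard consequence of a convergent cluster expansion (Kotecký and Preiss, 1986; Dobrushin and Shlosman, 1987). For example, it holds uniformly in the external fields for autologistic regression on a graph of bounded degree with a small fixed interaction. A balanced design then has about $np$ sites. Assumption 1 adds the requirement that the prior and data together determine every direction comparably well. At the opposite extreme, one standard normal effect per site gives $X=I$ and $n=1$, and Theorem 3 applies.

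### 4.2 Models with Continuous Statistics

**Proposition 3.** *In an exponential family, suppose that $W=S/\sqrt n$ satisfies the Poincaré inequality $\mathrm{Var}_\theta f(W)\le K\,E_\theta|\nabla f(W)|^2$ for every $\theta$. Then (3) holds.*

This covers every model in which $W$ has a $(1/K)$-strongly log-concave density. The models used to prove Theorem 2 are of this kind. They consist of $n$ Gaussian vectors with a weak mean-field interaction.

### 4.3 Computational Complexity

Table 1 collects the bounds.

| Regime | Necessary | Sufficient |
|---|---|---|
| $p=n^\alpha$, $\alpha<1/2$ | $p$ | $p$ |
| $p=n^\alpha$, $\frac{m-1}m\le\alpha<\frac m{m+1}$, $m\ge2$ | $p^m/\log p$ | $p^m$ |
| $p\ge n$ | $\exp(c\log^2p)$ | $\exp(C\log^3p)$ |
| No regularity | $e^{cp}$ | not considered |

*Table 1: Order of the number of simulations at fixed small error.*

## 5 Discussion

For regular models, the cost of emulation depends on the dimension relative to the information in the data. It is linear below $p=\sqrt n$, polynomial for $p\le n^{1-\eta}$, and quasi-polynomial for $p\ge n$. The results also show when emulation stops being worthwhile. The proof of Theorem 3 produces one accurate posterior draw from polynomially many simulations. For $p\ge n$, emulating the posterior is therefore superpolynomially harder than sampling from it.

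The lower bounds concern methods that learn $Z$ through simulation, and do not restrict methods that exploit the formula of a particular model. The upper bounds do not cover multimodal posteriors or phase transitions, and we have not verified their assumptions for the data examples of Park and Haran. Our constants are not optimised, we report no experiments, and Algorithm 2 is mainly of theoretical interest. The two gaps in Corollary 1 remain open.

# Appendix

A density $\mu\propto e^{-V}$ on a convex set is $\lambda$-strongly log-concave if $\nabla^2V\succeq\lambda I$. We use the following standard facts (see Bakry et al., 2014). Here $z^*$ is the mode and $W_2$ is the Wasserstein distance.

- **(F1)** $\mathrm{Var}_\mu f\le\lambda^{-1}E_\mu|\nabla f|^2$. If $f$ is $L$-Lipschitz, then $E_\mu e^{f-E_\mu f}\le e^{L^2/(2\lambda)}$.
- **(F2)** $E_\mu|z-z^*|^2\le p/\lambda$, and so $\mu(|z-z^*|>\sqrt{p/\lambda}+r)\le e^{-\lambda r^2/2}$.
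- **(F3)** $\frac\lambda2W_2^2(\mu',\mu)\le KL(\mu'\|\mu)\le\frac1{2\lambda}E_{\mu'}|\nabla\log(d\mu'/d\mu)|^2$.

## A Proof of Theorem 1

Constants in this section depend on $m,\eta,K$, and $n$ is large. Put $\zeta=U-\nabla A$. In the coordinate $z$, the assumptions give $K^{-1}I\preceq\nabla^2V\preceq KI$ and

$$|\partial_u^jA|\le K^jj!\,n^{1-j/2},\qquad Ee^{t'\zeta}\le e^{K|t|^2}\quad(|t|\le\sqrt n/K). \tag{6}$$

By polarisation, mixed directional derivatives obey the first bound up to a factor $e^j$. Condition (4) implies $p\le n^{m/(m+1)}$ and $\varepsilon\ge n^{-m/2}$.

### A.1 Localisation Error

A $1/2$-net of the unit sphere has at most $5^p$ points. Hence (6) and a union bound give $P(|\zeta|>C\sqrt p)\le e^{-2mp}\le n^{-2m}$. With probability at least $1-n^{-m}$, every error in Step 1 therefore has norm at most $C\sqrt p$.

The exact projected gradient map fixes the mode and is $(1-K^{-2})$-Lipschitz. The initial distance to the mode is at most $2K\sqrt n$. So, on this event, the last iterate is within $C\sqrt p$ of the mode.

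Condition on such an outcome of Step 1, and let $B$ be the set in Step 4. By (F2), we can fix $C_1$ so that $\pi(B^c)\le n^{-m}$.

### A.2 Approximation Error of the Finite Differences

Take

$$\delta=n^{1/2-\eta/(2m)},\qquad N_j=\lceil C_2\,p^{j+1}\delta^{-2j}\varepsilon^{-2}\rceil.$$

Each particle has norm at most $J\sqrt m\,\delta=o(\sqrt n)$, so (6) applies there. At a particle, $\nabla A$ differs from its Taylor polynomial of degree $J$ by at most

$$C\delta^{J+1}n^{-J/2}=Cn^{1/2-(J+1)\eta/(2m)}.$$

Fix $J$ so that this exponent is at most $-4m$. The difference formula is exact on the Taylor polynomial and $\delta\ge1$, so $|E\widehat g_\nu-\partial^\nu\nabla A(0)|\le Cn^{-4m}$.

With exact derivatives, $\widehat A$ would be the Taylor polynomial of $A-A(0)$ of degree $m+1$. We can therefore write

$$\widehat A=A-A(0)+R+b+Y,$$

where $R$ is the truncation error, $b$ is the bias polynomial and $Y=\widehat A-E\widehat A$. For $|z|\le C_1\sqrt p$, (4) and (6) give

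$$|\nabla R|\le C\{n(p/n)^{m+1}\}^{1/2}=o(\varepsilon),\qquad |b|\le Cp^{m+(m+1)/2}n^{-4m}=o(\varepsilon). \tag{7}$$

Also $Y(z)=\sum_lt_l(z)'\zeta_l$, where the $\zeta_l$ are the independent errors of the simulations in Step 2. Since $\sum_{|\nu|=j}z^{2\nu}\le|z|^{2j}$, on the same ball

$$\sum_l|t_l(z)|^2\le C\sum_{j=0}^m\frac{p^{j+1}}{\delta^{2j}N_j}\le\frac{C\varepsilon^2}{C_2}. \tag{8}$$

### A.3 Approximation Error of the Emulated Posterior

Let $\pi_B$ be $\pi$ conditioned on $B$. It is $(1/K)$-strongly log-concave. If $\widehat\pi\propto f\pi_B$, then $\|\widehat\pi-\pi_B\|_{TV}\le E_{\pi_B}|f-1|$. We apply this with $f=e^{-\Delta-b}$, where $\Delta=R-E_{\pi_B}R+Y$.

Average over both $z\sim\pi_B$ and the simulations. Jensen's inequality gives $Ee^{-\Delta}\ge1$. By (F1) and (6)–(8),

$$E(e^{-\Delta}-1)^2\le Ee^{-2\Delta}-1\le C\varepsilon^2/C_2+o(\varepsilon^2).$$

Thus $E\|\widehat\pi-\pi_B\|_{TV}\le\varepsilon/2$ for large $C_2$. The two exceptional probabilities in A.1 add at most $2n^{-m}\le\varepsilon/2$.

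### A.4 Cost and Log-Concavity

There are at most $p^j$ multi-indices of order $j$, each with at most $(J+1)^m$ particles. Step 1 uses $O(\log n)=O(p)$ more. The number of simulations is therefore at most

$$Cp^m+C\,\frac p{\varepsilon^2}\sum_{j=0}^m(p^2/\delta^2)^j.$$

The largest summand occurs at $j=0$ or $j=m$. The first contributes $p/\varepsilon^2$. By (4), the second contributes $p^m\,n^{1+\eta}(p/n)^{m+1}/\varepsilon^2\le p^m$.

Finally, $\|\nabla^2R\|\le C(p/n)^{m/2}$ and $\|\nabla^2b\|=o(1)$ on $B$. Each homogeneous part of $Y$ satisfies (8), and its supremum on the ball is at most twice its maximum on a net of $C^p$ points. With probability at least $1-e^{-p}$, all these suprema are at most $C\sqrt p$. Polarisation then gives $\|\nabla^2Y\|\le C/\sqrt p$, so $-\nabla^2\log\widehat\pi\succeq I/(2K)$ on $B$. The total failure probability is at most $n^{-m}+e^{-p}\le2/n$. ∎

## B Proof of Theorem 2

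Constants in this section are absolute. We use a standard form of Fano's inequality.

**Lemma 1.** *Let $\xi$ be uniform on a set containing at least half of $\{\pm1\}^M$, where $M\ge6$. Suppose that each simulation, given the past, has mutual information at most $\iota$ with $\xi$. If $N$ simulations yield an estimate of $\xi$ whose expected fraction of wrong signs is at most $1/8$, then $N\ge M/(6\iota)$.*

*Proof.* The entropy of $\xi$ is at least $(M-1)\log2$. Given the estimate, it is at most $M$ times the binary entropy of $1/8$, and hence at most $0.38M$. The difference is at least $M/6$. By the chain rule it is at most $N\iota$. ∎

Let $y=(y_1,\dots,y_n)$ with $y_i\in\mathbb R^p$. Put $S=\sum_iy_i$ and $W=S/\sqrt n$, and define

$$h(y|\theta)=\exp\Big\{\theta'S-\tfrac12\sum_i|y_i|^2+F(W)\Big\}.$$

We take a flat prior, initial point $0$, and data with $S(x)=0$. The ratios available to the algorithm do not involve $F$. A simulation is informative only through $W$, whose law is

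$$P_z(dw)\propto\exp\{-|w-z|^2/2+F(w)\}\,dw.$$

With $G$ standard normal, we have, up to a constant,

$$V(z)=A(z)=|z|^2/2+\Phi(z),\qquad\Phi(z)=\log Ee^{F(z+G)}.$$

### B.1 The Term $p/\varepsilon^2$

Let $F(w)=\mu'w$, where $\mu=24\varepsilon\,\xi/\sqrt p$ and $\xi\in\{\pm1\}^p$. Then $P_z=N(z+\mu,I)$ and $\pi=N(-\mu,I)$, and Assumptions 1–3 hold.

For $\varepsilon\le1/48$, two such posteriors whose signs differ in a fraction $f$ of the coordinates are at total variation distance at least $|\mu-\mu'|/3\ge16\varepsilon f$. The candidate nearest to $\widehat\pi$ therefore has $Ef\le1/8$. Each simulation carries information at most $KL(P_z\|N(z,I))=|\mu|^2/2$. Lemma 1 gives $N\ge cp/\varepsilon^2$.

### B.2 A Random Interaction

Put $k=m+1$, $M=\binom pk$ and $\sigma=\varepsilon/\omega$. The small constant $\omega$ is fixed in B.4. After that, $\varepsilon_0$ is taken small and $C_0$ large.

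For signs $\xi_I$ indexed by the $k$-subsets of $\{1,\dots,p\}$, write $w^I=\prod_{i\in I}w_i$ and define

$$Q(w)=M^{-1/2}\sum_I\xi_Iw^I,\qquad F(w)=\sigma a\,Q(w)\,e^{-k\sum_iw_i^2/(2n)}.$$

Here $a=e^{\beta p/2}(1+k/n)^{p/2+k}\le e^{2k}$ and $\beta=k/(n+k)$. A Gaussian integral in each coordinate gives

$$EF(z+G)=\sigma q(z),\qquad q=M^{-1/2}\sum_I\xi_I\varphi_I,\qquad\varphi_I(z)=z^Ie^{\beta(p-|z|^2)/2}. \tag{9}$$

Maclaurin's inequality gives

$$M^{-1}\sum_I|w^I|^2\le(|w|^2/p)^k\qquad(w\in\mathbb C^p). \tag{10}$$

By Cauchy's estimate, the Lipschitz constant of $Q$ on the complex unit ball is at most $2^k$ times its supremum there. A $2^{-k-1}$-net of the sphere has at most $e^{Ckp}$ points. Hoeffding's inequality and (10) thus show that at least half of all sign vectors satisfy

$$|Q(w)|\le C\sqrt{kp}\,(|w|^2/p)^{k/2}\qquad(w\in\mathbb C^p). \tag{11}$$

From now on, $\xi$ is uniform on these vectors.

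Where $|\mathrm{Im}\,w|\le3\sqrt n$, the Gaussian factor in $F$ has modulus at most $e^{9k-k|w|^2/(2n)}$. Hence $|F|\le C^k\sigma\sqrt p\,(n/p)^{k/2}$ there. Cauchy's estimates give, for $|\mathrm{Im}\,w|\le\sqrt n$,

$$\|\nabla^2F\|\le L,\qquad|\nabla F|\le L\sqrt n,\qquad L=\frac{C^k\sigma}{\{n(p/n)^m\}^{1/2}}\le\frac{C^k}{\omega\,C_0^{m/2}}. \tag{12}$$

The last inequality is (5). Since $k\le2m$, a large $C_0$ ensures $L\le1/2$.

For real $w$, apply Cauchy's estimate with radius $|w|$ to (11). The gradient of the Gaussian factor has norm at most $1/|w|$, so

$$|\nabla F(w)|\le C^k\sigma(|w|^2/p)^{m/2}. \tag{13}$$

### B.3 Verification of the Assumptions

The Hessian of the potential of $P_z$ lies between $I/2$ and $3I/2$. By (F1) and the Cramér–Rao inequality,

$$\tfrac23I\preceq\nabla^2A=\mathrm{Cov}_z(W)\preceq2I.$$

This gives the Hessian bounds in Assumption 1 and the second inequality of Assumption 2, with $K=2$. The initial point is checked in B.4. Assumption 3 follows from (F1) and Proposition 3.

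For the derivative bounds we run Langevin dynamics with a complex parameter, a device due to Parisi (1983). For $|\mathrm{Im}\,z|<\sqrt n/2$ and a real Brownian motion $B_t$, solve

$$dW_t=\{z-W_t+\nabla F(W_t)\}\,dt+\sqrt2\,dB_t,\qquad W_0=0.$$

Because $\nabla F$ is real on $\mathbb R^p$, (12) gives $|\mathrm{Im}\,\nabla F(w)|\le|\mathrm{Im}\,w|/2$. Hence $|\mathrm{Im}\,W_t|\le2|\mathrm{Im}\,z|$, and the solution stays in the region where (12) holds. Comparing two solutions in the same way shows that $W_t$ is $2$-Lipschitz in $z$. It is also holomorphic in $z$.

For real $z$, $EW_t\to\nabla A(z)$ as $t\to\infty$. By Montel's theorem, $\nabla A$ has a holomorphic $2$-Lipschitz extension to $|\mathrm{Im}\,z|<\sqrt n/2$. Cauchy's estimate yields

$$|\partial_u^jA|\le2(j-2)!\,(2/\sqrt n)^{j-2},$$

which is the first inequality of Assumption 2, with $K=2$.

### B.4 Recovering the Signs from an Emulator

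Let $B=\{|z|\le3\sqrt p\}$ and $R=\Phi-\sigma q$. By (9),

$$\nabla R(z)=E_{P_z}\nabla F-E\nabla F(z+G).$$

For $z\in B$ and large $C_0$, (F3), (12) and (13) give

$$|\nabla R(z)|\le L\,W_2\big(N(z,I),P_z\big)\le2L\{E|\nabla F(z+G)|^2\}^{1/2}\le C^kL\sigma\le\omega\sigma. \tag{14}$$

Since $\nabla q(0)=0$, this shows that the posterior mode has norm at most one. Thus the initial point is admissible, and (F2) gives $\pi(B^c)\le e^{-p/3}\le\varepsilon$.

Let $\gamma$ be the standard normal law conditioned on $B$, and put $t=|z|^2/p$. By (10) and $\beta p\le k$,

$$M^{-1}\sum_I\varphi_I(z)^2\le t^ke^{\beta p(1-t)}\le\max(1,t)^k.$$

This is at most $9^k$ on $B$. It is at most $e$ outside the set $\{t>1+1/k\}$, whose $\gamma$-measure is at most $2e^{-p/(8k^2)}$. Apply Hoeffding's lemma for independent signs, and lose a factor of two for the restriction (11). Since $p\ge C_0^m$, we obtain

$$E_\xi E_\gamma e^{4|q|}\le C+C\exp\{8\cdot9^k-p/(8k^2)\}\le C. \tag{15}$$

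Let $Y=\sigma q+R-E_\gamma R$, which has $\gamma$-mean zero. The posterior conditioned on $B$ has $\gamma$-density $e^{-Y}/E_\gamma e^{-Y}$. Write $e^{-Y}=1-Y+r$. For $\sigma\le1$ we have $0\le r\le\sigma^2e^{2|Y|/\sigma}$. By (14), (15), (F1) and Cauchy–Schwarz, $E_\xi E_\gamma r\le C\sigma^2$. As $E_\gamma e^{-Y}=1+E_\gamma r$, it follows that

$$E_\xi\Big\|\frac{e^{-Y}}{E_\gamma e^{-Y}}-(1-\sigma q)\Big\|_{L^1(\gamma)}\le C\sigma^2+\omega\sigma.$$

The expected total variation distance from $\widehat\pi$ to this conditioned posterior is at most $2\varepsilon=2\omega\sigma$. Hence the function $g=(1-d\widehat\pi/d\gamma)/\sigma$ on $B$ satisfies

$$E\|g-q\|_{L^1(\gamma)}\le5\omega+C\sigma.$$

Let $\widehat g$ be $g$ truncated to $[-\kappa,\kappa]$. Pointwise, $|\widehat g-q|^2\le4\kappa|g-q|+2q^4/\kappa^2$. By (15),

$$E\|\widehat g-q\|_{L^2(\gamma)}^2\le4\kappa(5\omega+C\sigma)+C/\kappa^2. \tag{16}$$

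The $\varphi_I$ are orthogonal in $L^2(\gamma)$, by symmetry under sign changes. Weighting a $\chi_1^2$ variable by its value gives a $\chi_3^2$ variable, so

$$\|\varphi_I\|_{L^2(\gamma)}^2\ge E\big[(G^I)^2\,1\{|G|^2\le p\}\big]=P(\chi^2_{p+2k}\le p)\ge c_1>0,$$

because $k^2\le p$.

Estimate $\xi_I$ by the sign of $\langle\widehat g,\varphi_I\rangle$. By Bessel's inequality, each wrong sign contributes at least $c_1/M$ to $\|\widehat g-q\|^2$. Choose $\kappa$, then $\omega$, then $\varepsilon_0$, so that (16) is at most $c_1/8$. The expected fraction of wrong signs is then at most $1/8$.

### B.5 Information in One Simulation

For any $z$ and $\xi$, we have $E_{P_z}W=z+E_{P_z}\nabla F$. By (12),

$$E_{P_z}|W-z|^2\le L^2n+2p\le3n.$$

Given the past, the differential entropy of $W$ is therefore at most $(p/2)\log(6\pi en/p)$. The upper Hessian bound shows that the density of $P_z$ is at most $\{3/(4\pi)\}^{p/2}$. So the entropy given the past and $\xi$ is at least $(p/2)\log(4\pi/3)$.

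Lemma 1 thus applies with $\iota=(p/2)\log(13n/p)$. Together with B.1, this proves (a).

In case (b), $|E_{P_z}W|=|\nabla A(z)|\le2\rho\sqrt p$, because $\nabla A$ vanishes at the mode. By (F1), $E_{P_z}(|W|^2/p)^m\le(C\rho^2)^m$. Then (F3) and (13) give

$$KL\big(P_z\|N(z,I)\big)\le\tfrac12E_{P_z}|\nabla F|^2\le(C\rho^2)^m\sigma^2.$$

The reference law does not depend on $\xi$, so this bounds $\iota$. Lemma 1 gives (b). ∎

## C Proof of Theorem 3

Constants in this section depend on $K$. Put

$$\delta=c\varepsilon^2/\sqrt p,\qquad\tau=\delta^2/p,\qquad T=\lceil C\tau^{-1}\log(p/\delta)\rceil.$$

Let $\Psi(G)$ be the endpoint of (2) with exact gradients. When $K^{-1}I\preceq\nabla^2V\preceq KI$ and $\tau\le1/K$, Theorem 1 of Dalalyan and Karagulyan (2019) gives

$$W_2(\text{law of }\Psi,\pi)\le(1-\tau/K)^T\,(E_\pi|z|^2)^{1/2}+1.65K^2\sqrt{\tau p}.$$

Since $n\le p^2$, we have $E_\pi|z|^2\le Cp^2$. The right side is therefore at most $C\delta$.

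### C.1 Approximation Error of the Hermite Expansion

Regard the $j$th derivative $\partial^jz_t$ with respect to $G$ as a linear map from the Hilbert tensor product $(\mathbb R^{pT})^{\otimes j}$ to $\mathbb R^p$. Define

$$b_j=\sup_{t,G}\|\partial^jz_t\|_{op}/j!.$$

By (3), $\nabla^{r+1}V:(\mathbb R^p)^{\otimes r}\to\mathbb R^p$ has operator norm at most $K^rr!$ for $r\ge2$. Operator norms multiply under tensor products, so the bounds below are free of dimension.

Since $z_t$ does not depend on $G_t$,

$$\|\partial z_{t+1}\|_{op}^2\le(1-\tau/K)^2\|\partial z_t\|_{op}^2+2\tau.$$

Thus $b_1\le\sqrt{2K}$. For $j\ge2$, Faà di Bruno's formula gives

$$\partial^jz_{t+1}=(I-\tau\nabla^2V)\,\partial^jz_t-\tau\sum\nabla^{r+1}V\big[\partial^{|B_1|}z_t\otimes\dots\otimes\partial^{|B_r|}z_t\big].$$

The sum is over partitions of the $j$ indices into $r\ge2$ blocks $B_1,\dots,B_r$. Summing the geometric series in $t$ gives

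$$b_j\le K\sum_{r\ge2}K^r\sum_{j_1+\dots+j_r=j}b_{j_1}\cdots b_{j_r},$$

where all $j_i\ge1$. By induction, the $b_j$ are dominated by the Taylor coefficients of the solution of

$$b(v)=\sqrt{2K}\,v+\frac{K^3b(v)^2}{1-Kb(v)},\qquad b(0)=0.$$

This solution is analytic near zero by the implicit function theorem. Hence $b_j\le C^j$, and $\|\partial^j\Psi\|_F^2\le p\,C^{2j}(j!)^2$.

Let $\Psi_l$ be the Hermite component of $\Psi$ of degree $l$. Then

$$E\|\partial^j\Psi\|_F^2=\sum_ll(l-1)\cdots(l-j+1)\,E|\Psi_l|^2.$$

For $D\ge2j$, it follows that

$$\sum_{l>D}E|\Psi_l|^2\le p\,(2C^2j^2/D)^j.$$

Take $j=\lceil\log(p/\delta^2)\rceil$ and $D=\lceil2eC^2j^2\rceil$. The tail is then at most $\delta^2$. The number of retained polynomials is at most

$$(pT+1)^D\le\exp\{C\log^3(p/\varepsilon)\}.$$

### C.2 Approximation Error of the Estimated Coefficients

Since $\mathrm{Cov}(U)=\nabla^2A\preceq\nabla^2V\preceq KI$, each averaged gradient has mean squared error at most $Kp/N''$. The recursion (2) contracts by $1-\tau/K$, so

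$$E(|\widetilde\Psi-\Psi|^2\mid G)\le K^3p/N''.$$

Take $N''=\lceil K^3p/\delta^2\rceil$. By Bessel's inequality, the total squared bias of the coefficients $\widehat c_\nu$ is at most $\delta^2$.

The map $\Psi$ is $\sqrt{2K}$-Lipschitz and $E|\Psi|^2\le Cp^2$, so $E|\Psi|^4\le Cp^4$. Gaussian hypercontractivity gives $EH_\nu^4\le9^D$. The total variance of the coefficients is therefore at most $Cp^23^D(pT+1)^D/N'$. This is below $\delta^2$ for some $N'\le\exp\{C\log^3(p/\varepsilon)\}$.

Let $\widehat\mu$ be the law of $\widehat\Psi(G)$ given the coefficients. The preceding bounds yield $EW_2(\widehat\mu,\pi)\le C\delta$.

### C.3 Approximation Error in Total Variation

Let $\gamma_s=N(0,s^2I)$. Coupling and Pinsker's inequality give

$$\|\widehat\mu*\gamma_s-\pi*\gamma_s\|_{TV}\le W_2(\widehat\mu,\pi)/(2s).$$

Since $E_\pi\nabla V=0$, the divergence from $\pi$ to its translate by $v$ is at most $K|v|^2/2$. Hence $\|\pi*\gamma_s-\pi\|_{TV}\le s\sqrt{Kp}/2$.

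Take $s=\varepsilon/\sqrt{Kp}$ and make the constant in $\delta$ small. The error is then at most $\varepsilon$. The number of simulations is $N'TN''\le\exp\{C\log^3(p/\varepsilon)\}$. ∎

## D Proofs of Corollary 1 and the Propositions

**Corollary 1.** In (a), $(1-\alpha)m\le1<(1-\alpha)(m+1)$. Thus (4) holds for some $\eta>0$ and large $n$, while (5) holds once $\varepsilon^2\le C_0^{-m}$. Apply Theorems 1 and 2.

In (b), the upper bound is Theorem 3. For $n=p$, the lower bound is Theorem 2 with $m=\lfloor\log p/\log C_0\rfloor$. For $n<p$, use the same models in the coordinate $z$, with $\theta=z/\sqrt n$. Assumptions 1 and 3 still hold, and (6) becomes weaker as $n$ decreases. ∎

**Proposition 1.** We adapt the cap constructions familiar from the learning of convex bodies (cf. Goyal and Rademacher, 2009). For a uniform unit vector $v$, let $a_1=P(v_1>1/2)\le e^{-p/8}$. Let $a$ be the prior mass of a cap $\{v'\theta>1/2\}$. The ratio of the coordinate densities of the ball and the sphere at $t$ is at least $1-t^2$, and at least half of $a_1$ comes from $t\le3/4$. Hence $a\ge a_1/5$.

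Draw $\lfloor1/(4a_1)\rfloor$ independent directions. A point of one cap lies in another with probability at most $1/4$. So, for some choice of directions, at least half of the caps have a private part of mass at least $a/2$. Keep these directions, $v^{(1)},\dots,v^{(M)}$. Then $Ma\ge c$ and $M\ge ce^{p/8}$.

Let $S$ take the value $0$ with base weight one, and the value $Lv^{(j)}$ with base weight $e^{-L/2}1\{\xi_j=1\}$. Observe $S=0$. As $L\to\infty$, the posterior converges to the prior conditioned to avoid the caps with $\xi_j=1$. For large $L$, sign vectors differing in a fraction $f$ of their entries therefore give posteriors at distance at least $cf$.

A sufficiently accurate emulator thus gives $Ef\le1/8$ for the nearest candidate. Each simulation has at most $M+1$ outcomes, so Lemma 1 gives $N\ge M/\{6\log(M+1)\}$. ∎

**Proposition 2.** Fix $v$, and let $c_\nu$ be the Taylor coefficients at $X\theta$ of the vector function $\lambda\mapsto\nabla^2\Lambda(\lambda)v$. Parseval's identity on the polydisc gives $\sum_\nu|c_\nu|^2r^{2|\nu|}\le K_0^2|v|^2$. Consequently

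$$\|\nabla^{j+1}\Lambda[v]\|_F^2=(j-1)!\sum_{|\nu|=j-1}\nu!\,|c_\nu|^2\le\{(j-1)!\,K_0r^{1-j}|v|\}^2.$$

Take $v=Xu$ and apply $X$ to the other $j$ indices. Each of the $j+1$ indices contributes a factor of at most $\sqrt n$, which proves (3).

If the rows of $X$ have norm at most one, then $t\mapsto(Xu)'\nabla^2\Lambda(X\theta+tXu)Xu$ is bounded by $K_0n$ for $|t|<r$. Cauchy's estimate gives the first inequality of Assumption 2, and Taylor's theorem gives the second. ∎

**Proposition 3.** We iterate the Poincaré inequality along Appell polynomials, a known device in the study of log-concave measures and higher-order concentration (cf. Götze and Sambale, 2019). For a symmetric tensor $\mathsf T$ of order $j$, define

$$f_{\mathsf T}(w)=\big\langle\mathsf T,\ \nabla_t^j\exp\{t'w-A(z+t)+A(z)\}\big|_{t=0}\big\rangle.$$

For $j\ge1$, $E_zf_{\mathsf T}(W)=0$ and $\partial_if_{\mathsf T}=jf_{\mathsf T[e_i]}$. Induction gives $E_zf_{\mathsf T}^2\le K^j(j!)^2\|\mathsf T\|_F^2$. Differentiating $E_{z+t}(u'W)$ at $t=0$ gives

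$$\langle\nabla^{j+1}A[u],\mathsf T\rangle=\mathrm{Cov}_z(u'W,f_{\mathsf T})\le K^{(j+1)/2}j!\,\|\mathsf T\|_F.$$

Taking the supremum over $\mathsf T$ and returning to the coordinate $\theta$ proves (3). ∎
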